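# Deterministic Optimization through an Uncertain Actuator without State Measurement Takes $\kappa^{1/2+\Theta(1/\log(1/\delta))}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an uncertain input nonlinearity slows down optimization by feedback. The agent is a sampled integrator whose actuator executes each command with a relative Euclidean error of at most $\delta\le 1/2$. It measures the value and gradient of a smooth strongly convex cost with condition number $\kappa$, but not its own state. In the worst case over all dimensions, the best deterministic protocol needs $\kappa^{1/2+\Theta(1/\log(1/\delta))}$ steps to halve the optimality gap, up to absolute constant factors. Hence the accelerated order $\sqrt\kappa$ is attainable if and only if $\delta$ is polynomially small in $\kappa$.

The lower bound covers nonlinear, time-varying protocols with unlimited memory. It cannot be obtained from quadratic costs, whose exponent is $1/2+O(\delta)$. The matching protocol is linear and periodic. It yields exact optimal coordination of such agents over connected undirected graphs.

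## 1 Introduction

In distributed optimal coordination, the iterates of an optimization algorithm are the physical states of agents. Every step therefore passes through an actuator that is known only approximately. Namba [1] recently modelled this by a time-varying sector-bounded input nonlinearity, and derived matrix inequalities under which linear agents approach a neighborhood of the optimizer.

That analysis does not say what the uncertainty must cost in speed. With an exact actuator, halving the optimality gap takes $\Theta(\sqrt\kappa)$ gradient samples, and quadratic costs are already the worst case in order [2, 3]. An agent that measures its own state, as in [1], can remove placement errors by repeated corrections. We study agents that sense only their costs and relative positions, so that these errors remain unobserved.

**Contribution:** Let $T(\kappa,\delta)$ be the dimension-free halving time of the best deterministic protocol for one such agent, a sampled integrator with relative Euclidean actuator error $\delta\le1/2$. We prove that
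$$c\,\kappa^{\frac12+\frac{c}{\log(1/\delta)}}\le T(\kappa,\delta)\le C\,\kappa^{\frac12+\frac{C}{\log(1/\delta)}}$$
with absolute constants $c,C>0$. The results are as follows.

- The lower bound (Theorem 1) is the main contribution. It places no linearity, span, continuity or memory restriction on the protocol.
- A linear periodic protocol attains the upper bound (Theorems 2 and 3).
- The same protocol gives exact coordination of these agents over a connected undirected graph (Corollary 1).
- For quadratic costs the excess exponent is only $O(\delta)$ (Proposition 1). Thus, for small fixed $\delta$, general convex costs are harder than quadratic ones by a power of $\kappa$.

**Comparison with Existing Results:** The closest literature places the relative error on the measured gradient instead of the executed step. Particular methods are analyzed in [4, 5, 6]. Vasin and Gasnikov [7] use quadratic objectives to prove a lower bound with exponent $\pi/(2\pi-2\arcsin\delta)=1/2+\Theta(\delta)$ in that model. Proposition 1 shows that quadratic objectives can give no more than this for actuator errors, so Theorem 1 needs a different mechanism. Its building blocks are the resisting oracle and staircase function of [2], their smoothing [8], and zero-chain quadratics [3, 9].

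The upper bound nests accelerated schemes, in the spirit of [10], and is certified by a weighted sum of convexity inequalities, as in [11]. Its weights come from random cutouts [12] and its gains from Arveson's distance formula [13]. The network step is the method of multipliers [14].

**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e_\alpha$ is a coordinate vector, and logarithms are natural. For a sequence $g$, $g_{<k}$ is its restriction to indices below $k$, and similarly for other ranges.

## 2 Problem Formulation

### 2.1 Multi-Agent Systems

Consider $N$ agents
$$x_i(k+1)=x_i(k)+\phi_i(u_i(k),k),\qquad x_i,u_i\in\mathbb R^n .$$
These are the agents of [1] with $A=0$ and $B_0=I$ under a zero-order hold.

**Assumption 1.** For a known $\delta\in(0,1/2]$, $\|\phi_i(u,k)-u\|\le\delta\|u\|$ for all $u$ and $k$.

After rescaling the input, this is the vector sector condition $(\phi-s_1u)^{\mathsf T}(\phi-s_2u)\le0$ with $\delta=(s_2-s_1)/(s_2+s_1)$. The componentwise condition of [1] implies it.

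For $N\ge2$, the agents lie on a connected undirected graph with weights $a_{ij}$ and Laplacian $L$. We write $\chi=\lambda_N/\lambda_2$ for the ratio of the extreme nonzero eigenvalues of $L$.

### 2.2 Local Objective Function

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient. The constants are known, and $\kappa=\ell/\mu$.

**Assumption 3.** At time $k$, agent $i$ measures only $f_i(x_i(k))$, $\nabla f_i(x_i(k))$ and $r_i(k)=\sum_ja_{ij}(x_i(k)-x_j(k))$.

Every such function satisfies [3]
$$f(x)-f(x')\le\nabla f(x)^{\mathsf T}(x-x')-\tfrac1{2\ell}\|\nabla f(x)-\nabla f(x')\|^2. \tag{1}$$

### 2.3 Robust Halving Time

The essential difficulty is already present for $N=1$, where we drop the agent index. A *protocol* is any sequence of maps that assigns $u(k)$ to the measurements up to time $k$. Let $x^\star$ be the minimizer, and put $\Delta(k)=f(x(k))-f(x^\star)$.

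**Problem 1.** Determine $T(\kappa,\delta)$, the least integer $T$ such that, in every dimension, some protocol guarantees $\Delta(T)\le\Delta(0)/2$ for all admissible $f$, $\phi$ and $x(0)$.

Restarting such a protocol gives relative accuracy $\varepsilon$ in $T\lceil\log_2(1/\varepsilon)\rceil$ steps.

## 3 Local Protocol

### 3.1 Multiscale Weights

Fix integers $M\ge65$ and $J\ge1$, and let $S=M^J$. The block of depth $0$ is $\{1,\dots,S\}$ and has mass $1$. Each block of depth $d<J$ splits into $M$ consecutive blocks of equal size, labelled $c=65,\dots,64+M$ from left to right. Block $c$ inherits the fraction $c^{-2}/Z$ of the mass, where $Z=\sum_cc^{-2}\in[1/130,1/64]$.

Let $B_d(k)$ be the block of depth $d$ containing $k$, and $\sigma_d(k)$ its mass. Put $\tau_k=\sigma_J(k)$ and $b_d(k)=2/c$, where $c$ is the label of $B_{d+1}(k)$. We add a depth $-1$, with $B_{-1}=\{0,\dots,S\}$, $\sigma_{-1}=16$ and $b_{-1}=1/16$. For $-1\le d<J$,
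$$\frac{\sigma_{d+1}}{\sigma_d}\le\frac1{16},\qquad b_d\le\frac14\sqrt{\frac{\sigma_{d+1}}{\sigma_d}},\qquad b_d\le M\frac{\sigma_{d+1}}{\sigma_d}. \tag{2}$$

The following random experiment serves only to define coefficients. Independently for $1\le k\le S$ and $-1\le d<J$, place a *mark* of depth $d$ at $k$ with probability $1-\exp(-b_d(k)\tau_k/\sigma_{d+1}(k))$. This mark *covers* the indices of $B_d(k)$ that are smaller than $k$.

Let $m_k>0$ be the probability that $k$ is uncovered. For $i\le k$, let $P_k(i)$ be the probability that marks at indices $\le k$ cover all of $i,\dots,k-1$. In particular, $P_k(k)=1$. For vectors $g_1,\dots,g_S$, define
$$\bar g_i=\sum_{k\ge\max(i,1)}m_kP_k(i)g_k\quad(0\le i\le S),\qquad \langle g,g'\rangle_\tau=\sum_{k=1}^S\tau_kg_k^{\mathsf T}g_k' .$$

**Lemma 1.** For $1\le k\le S$, the following hold.

- (a) $\tau_km_k\le(12/M)^{2J}$.
- (b) $P_k(k-1)\le\frac12$ and $\sum_{i=1}^k\tau_iP_k(i)^2\le\frac43\tau_k$.
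- (c) If $g_{<k}=0$, then $\|\bar g_{<k}\|_\tau\le4M\|\bar g_{\ge k}\|_\tau$.
- (d) $\|\bar g_0\|\le\|\bar g\|_\tau/16$.

*Proof.* (a) A mark of depth $d\ge0$ in a later sibling of $B_{d+1}(k)$ covers $k$. Each depth therefore contributes to $\tau_km_k$ a factor of at most
$$\frac1{c^2Z}\exp\Big(-\sum_{c'>c}\frac2{c'}\Big)\le\frac{(c+1)^2}{c^2ZM^2}\le\frac{144}{M^2}.$$

(b) Fix $k$, and write $B_d=B_d(k)$ and $\sigma_d=\sigma_d(k)$. Let $d(i)$ be the largest $d$ with $i\in B_d$. For $e'<e$, (2) shows that $B_e$ contains a mark of depth $e'$ with probability at most
$$b_{e'}\sigma_e/\sigma_{e'+1}\le4^{-(e-e')}\sqrt{\sigma_e/\sigma_{e'}}.$$

For $d<e$, let $\mathcal C(e,d)$ be the event that there are depths $e=e_0>\dots>e_r$ with $e_r\le d$, such that each $B_{e_{j-1}}$ contains a mark of depth $e_j$. Different depths are independent, and $2^{e-e'-1}$ sequences end at a given $e'$. Hence
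$$\Pr\mathcal C(e,d)\le2^{-(e-d)}\sqrt{\sigma_e/\sigma_d}. \tag{3}$$

Suppose that $i<k$, that $d(i)<e$, and that marks at indices $\le\max B_e$ cover $i,\dots,k-1$. Then $\mathcal C(e,d(i))$ occurs. Indeed, the index $\min B_e-1$ is covered by a mark in $B_e$ of some depth $e_1<e$. If $e_1>d(i)$, the argument repeats with $B_{e_1}$.

Taking $e=J$ gives $P_k(i)\le2^{-(J-d(i))}\sqrt{\tau_k/\sigma_{d(i)}}$, which implies (b).

(c) Fix $i<k$. Let $I\ge k$ be the least $j$ such that marks at indices $\le j$ cover $i,\dots,k-1$, with $I=\infty$ if there is none. If $I=j$, then a mark at $j$ covers $k-1,\dots,j-1$. Coverage of indices $\ge j$ depends only on later marks. Thus $P_{k'}(i)=\sum_{j=k}^{k'}\Pr(I=j)P_{k'}(j)$ for $k'\ge k$, and so
$$\bar g_i=\sum_{j\ge k}\Pr(I=j)\,\bar g_j. \tag{4}$$

That mark at $j$ has a depth $e$ with $j\in B_e$, and it is present with probability at most $M\tau_j/\sigma_e$. Put $d=d(i)$. If $e>d$, the independent event $\mathcal C(e,d)$ must also occur. Using (3) for $e>d$ and (2) for $e\le d$,
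$$\Pr(I=j)\le M\tau_j\sum_{e:\,j\in B_e}\frac{2^{-|e-d|}}{\sqrt{\sigma_e\sigma_d}} .$$

Let $y_{d'}^2=\sum_{j\ge k,\ d(j)=d'}\tau_j\|\bar g_j\|^2$. By Cauchy–Schwarz and (2),
$$\sqrt{\sigma_d}\,\|\bar g_i\|\le M\sum_e2^{-|e-d|}\sum_{d'\ge e}4^{-(d'-e)}y_{d'} .$$
The indices with $d(i)=d$ have total mass at most $\sigma_d$. The two convolution kernels have sums at most $3$ and $4/3$, so Young's inequality gives (c).

(d) Apply (4) with $i=0$ and $k=1$, where $\Pr(I=j)\le\tau_j/16$. ∎

### 3.2 Periodic Protocol

We use the matrix form of Arveson's formula [13]. For a real $S\times S$ matrix $X$, the minimum of $\|X-G\|$ over strictly lower triangular $G$ is the largest, over $k$, of the norms of the submatrices with rows $1,\dots,k$ and columns $k,\dots,S$.

**Lemma 2.** There is a strictly lower triangular $G$ such that, for every $g$, the sequence $\xi_k=6m_kg_k+\sum_{j<k}G_{kj}g_j$ satisfies
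$$\langle\bar g,\xi\rangle_\tau\ge\|\bar g\|_\tau^2,\qquad\|\xi\|_\tau\le400M^2\|\bar g\|_\tau .$$

*Proof.* Put $K=4M$ and $s=200M^2$. It suffices to obtain $\|s\bar g-\xi\|_\tau\le(s-1)\|\bar g\|_\tau$ for scalar sequences.

The map $g\mapsto(\bar g_1,\dots,\bar g_S)$ is invertible. Gram–Schmidt, starting from its last column, gives an invertible lower triangular $Q$ with $\|\overline{Qv}\|_\tau=\|v\|$. Apply Arveson's formula in the variable $v$. It remains to show that
$$\|(s\bar g-6mg)_{\le k}\|_\tau\le(s-1)\|\bar g\|_\tau\quad\text{whenever }g_{<k}=0, \tag{5}$$
where $(mg)_j=m_jg_j$.

Let $a=\sqrt{\tau_k}\,m_k|g_k|$, $A=\|\bar g_{\le k}\|_\tau$ and $B=\|\bar g_{>k}\|_\tau$. Split $g$ into its $k$-th entry and $g_{>k}$. Lemma 1(b) and (c) give
$$A^2\le\tfrac83a^2+2K^2B^2,\qquad\tau_k\bar g_km_kg_k\ge a^2-aKB\ge\tfrac12(a^2-K^2B^2).$$
The squared left side of (5) is therefore at most
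$$s^2A^2-6s(a^2-K^2B^2)+36a^2\le(s-1)^2A^2+(36-\tfrac23s)a^2+10sK^2B^2 .$$
Since $s\ge54$ and $10sK^2=0.8s^2\le(s-1)^2$, (5) follows. ∎

With $g_k=\nabla f(x(k))$, one period of the protocol is
$$u(k-1)=-\frac{\tau_k}{\mu}\Big(6m_kg_{k-1}+\sum_{j=1}^{k-1}G_{kj}g_j\Big),\qquad k=1,\dots,S. \tag{6}$$
Its gains are scalars and can be computed offline.

## 4 Optimality and Convergence Analysis

### 4.1 Optimality Analysis

We first describe the idea of the lower bound. In the classical staircase, each query exposes one new affine piece, one unit below the previous piece. We group the pieces into blocks and give each block a shallow extra piece, which the agent can lower only by travelling far.

If the agent travels gradually, actuator errors lift the pieces that it is about to meet. If it jumps, later pieces are tilted along the jump, which lifts them without any error. In both cases the block loses only about four fifths of the usual height. This saving compounds over the levels of a tree.

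**The tree.** The parameters of this subsection are independent of those in Section 3. Let $M=5\lceil1010/\delta^2\rceil$, and take $R$ complete $M$-ary trees of height $J$. Number their vertices $0,\dots,S-1$ in depth-first preorder. These numbers also serve as sampling times.

Let $|\beta|$ be the height of vertex $\beta$, with leaves at height $0$. Let $I_\beta$ be the interval consisting of $\beta$ and its descendants. Put
$$H_d=(0.81M)^d,\qquad U_d=(1.14M)^d,\qquad W_0=1,\qquad W_d^2=MU_{d-1}/100\quad(d\ge1).$$
Let $\hat y(k)\in\mathbb R^S$, $0\le k<S$, be any signal with
$$\hat y_\alpha(k)=0\quad\text{for }k\le\alpha. \tag{7}$$
It will represent the commanded position.

**The adversary's rule.** Let $|\beta|=d\ge1$, with children $\beta_1<\dots<\beta_M$. Put $\beta_0=\beta$, $H=H_{d-1}$, $\Gamma_0=0$ and
$$s(k)=-\hat y_\beta(k)/(4W_dH).$$
At time $\beta_j$, $0\le j<M$, the child $\beta_{j+1}$ receives the first type that applies:

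1. *Fixed*, if $\Gamma_j\ge M/5$. Set $\Gamma_{j+1}=\Gamma_j$.
2. *Tilted*, if $s(\beta_j)\ge\Gamma_j+1$. Set $\Gamma_{j+1}=\Gamma_j+1$.
3. *Level*, otherwise. Set $\Gamma_{j+1}=\max\{\Gamma_j,\,j/5,\,s(\beta_j)\}$.

Until the first case occurs, $\Gamma_j\ge(j-1)/5$. It follows that $\Gamma_1=0$ and
$$\Gamma_j\le\Gamma_{j+1}\le\Gamma_j+1,\qquad\Gamma_{j+1}\le\max\{\Gamma_j,\,j/5,\,s(\beta_j)\}. \tag{8}$$
At most $M/5$ children are tilted.

The *elevation* of $\beta_j$ is
$$\eta_j(k)=p_j(k)+\begin{cases}s(k)-j&\text{if }\beta_j\text{ is tilted},\\ \Gamma_j-j&\text{otherwise},\end{cases}$$
where the *push* $p_j$ will be supplied by the actuator. For a fixed child, $p_j=0$. For any other child, $p_j(k)=0$ for $k\le\beta_{j-1}$. On $\beta_{j-1}\le k\le\max I_{\beta_j}$ it is defined by
$$\eta_j(k)=\max\{\Gamma_j,\ s(k),\ s(\min(k,\beta_j))\}-j, \tag{9}$$
and afterwards it stays constant. The two definitions agree at $k=\beta_{j-1}$, by the choice of type.

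All of these choices are causal. In one step at most two of the $p_j$ change, each by at most $2|s(k+1)-s(k)|$.

For $\alpha\in I_\beta$, define recursively
$$v_{\beta\beta}(k)=\hat y_\beta(k)/W_{|\beta|},\qquad v_{\beta\alpha}(k)=H\eta_j(k)+v_{\beta_j\alpha}(k)\quad(\alpha\in I_{\beta_j}).$$
Let $v^*_\beta(k)=\max\{v_{\beta\alpha}(k):\alpha\in I_\beta,\ \alpha\le k\}$.

**Lemma 3.** For every vertex $\beta$ and every $\alpha\in I_\beta$:

- (a) $v_{\beta\alpha}(k)\le0$ if $k\le\beta$.
- (b) $v^*_\beta(k)\ge1-H_{|\beta|}$ if $k\in I_\beta$.
- (c) $v_{\beta\alpha}(k)\le v^*_\beta(k)-1$ if $k\in I_\beta$ and $\alpha>k$.

*Proof.* For leaves this follows from (7). We proceed by induction on the height.

If $k\le\beta$, then $s(k)=0$ and all pushes vanish, so $\eta_j(k)\le-1$ by (8). Hence $v_{\beta\beta}(k)=0$, and $v_{\beta\alpha}(k)\le-1$ for $\alpha\ne\beta$. This proves (a), and also (b) and (c) for $k=\beta$.

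Now let $k\in I_{\beta_j}$ and $t=\max\{-4s(k),\eta_j(k)\}$. We have $v_{\beta\beta}=-4Hs$ and $H\ge1$. Together with (b) for $\beta_j$, this gives
$$v^*_\beta(k)\ge H(t-1)+1. \tag{10}$$
We claim that $t\ge-4M/5$, and that $\eta_{j'}(k)\le t-1$ for all $j'>j$.

If $\beta_j$ is fixed, then all later children are fixed with the same $\Gamma\ge M/5$, and the claim is immediate. Otherwise (9) gives $t\ge\max\{\Gamma_j,s(k),s(\beta_j)\}-j$, and hence also
$$t\ge\tfrac15(-4s(k))+\tfrac45(s(k)-j)=j/5-j\ge-4M/5 .$$
By (8), every $j'>j$ then satisfies
$$\eta_{j'}(k)\le\max\{\Gamma_{j'},s(k)\}-j'\le\max\{\Gamma_{j+1},s(k)\}-j-1\le t-1 .$$
This proves the claim.

Since $4M/5+1\le0.81M$, (10) gives (b). For $\alpha\in I_{\beta_j}$, (c) is inherited from $\beta_j$. For $\alpha\in I_{\beta_{j'}}$ with $j'>j$, (a) gives $v_{\beta\alpha}(k)\le H(t-1)$, and (10) applies. ∎

**The affine pieces.** Define $h_{\beta\beta}(y)=y_\beta/W_{|\beta|}$ and, for $\alpha\in I_{\beta_j}$,
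$$h_{\beta\alpha}(y)=h_{\beta_j\alpha}(y)+\begin{cases}-y_\beta/(4W_d)-jH&\text{if }\beta_j\text{ is tilted},\\(\Gamma_j-j)H&\text{otherwise}.\end{cases}$$
Put $w_\beta=W_{|\beta|}e_\beta+\sum_jc_jw_{\beta_j}$, where $c_j=5/4$ for tilted children and $c_j=1$ for the others. By induction, $h_{\beta\alpha}(y+w_\beta)=h_{\beta\alpha}(y)+1$ and
$$|I_\beta|\le\sum_{\alpha\in I_\beta}0.99^{|\alpha|-|\beta|}\,[w_\beta]_\alpha^2\le U_{|\beta|}. \tag{11}$$
The induction step for the upper bound is $\frac1{100}+\frac{100}{99}\big(1+\frac15\cdot\frac9{16}\big)<1.14$.

If $\alpha$ lies in the $r$-th tree, with root $\rho$, set $h_\alpha=h_{\rho\alpha}-(r-1)H_J$. This function involves only the coordinates of $\alpha$ and its ancestors, and it is determined by time $\alpha$. Also $\|\nabla h_\alpha\|^2\le\sum_dW_d^{-2}\le2$. Adding $w_\gamma$ to $y$ raises $h_\alpha$ by $1$ if $\alpha\in I_\gamma$, and leaves it unchanged otherwise.

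Put $\Pi_{\beta_j}=Hp_j$, with $\Pi_\rho=0$ for roots, and let
$$y(k)=\hat y(k)+\sum_\gamma\Pi_\gamma(k)w_\gamma .$$
Then $h_{\rho\alpha}(y(k))=v_{\rho\alpha}(k)$. Lemma 3 yields, for all $k<S$,
$$\max_{\alpha\le k}h_\alpha(y(k))\ge1-RH_J,\qquad\max_{\alpha>k}h_\alpha(y(k))\le\max_{\alpha\le k}h_\alpha(y(k))-1. \tag{12}$$

**Theorem 1.** For all $\kappa\ge1$ and $0<\delta\le1/2$,
$$T(\kappa,\delta)\ge\frac1{150}\,\kappa^{\frac12+\frac1{101\log(76/\delta)}} .$$

*Proof.* For $\kappa<4800$ the right side is below $1$, so assume $\kappa\ge4800$. By scaling, take $\ell=12$ and $\mu=12/\kappa$. Let $J$ be the largest integer with $4800U_J^2\le\kappa$, and let
$$R=\Big\lfloor\sqrt{\kappa/(4800H_JU_J)}\Big\rfloor\ge1 .$$

*Step 1: smoothing.* Let $h=\max_\alpha h_\alpha$ and
$$\tilde h(y)=\min_{y'}\{h(y')+4\|y-y'\|^2\}.$$
This function is convex, has an $8$-Lipschitz gradient, and satisfies $h-\frac18\le\tilde h\le h$. The minimizing $y'$ lies within $\sqrt2/8$ of $y$, and over that distance each piece changes by at most $1/4$. By (12), deleting the pieces with $\alpha>k$ changes neither $\tilde h(y(k))$ nor $\nabla\tilde h(y(k))$.

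*Step 2: strong convexity.* Adding $\mu\|y\|^2/2$ would expose the directions of the pushes. Instead we give each vertex $\gamma$ its own coordinates $z_{\gamma k}$, $k\in I_\gamma^+$. Here $I_\rho^+=I_\rho$ for roots, and $I_{\beta_j}^+=\{\beta_{j-1},\dots,\max I_{\beta_j}\}$. In particular, $|I_\gamma^+|\le2|I_\gamma|$. Define
$$[Yz]_\alpha=\sum_{\gamma:\,\alpha\in I_\gamma}c_{\gamma\alpha}z_{\gamma\alpha},\qquad c_{\gamma\alpha}=\tfrac1{10}\,0.99^{(|\gamma|-|\alpha|)/2}.$$
The rows of $Y$ have disjoint supports and norms at most $1$, so $\|Y\|\le1$.

Let $\omega_\gamma$ be supported on the coordinates of $\gamma$, with entries $[w_\gamma]_\alpha/c_{\gamma\alpha}$ on $I_\gamma$ and $1$ on $I_\gamma^+\setminus I_\gamma$. These entries are at least $1$, and $Y\omega_\gamma=w_\gamma$. By (11), $\|\omega_\gamma\|^2\le101U_{|\gamma|}$, and $\|\omega_\rho\|^2\le100U_J$ for roots.

For a root, set $q_\rho=\mu\|z_\rho\|^2/2$. For any other vertex, set
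$$q_\gamma=\tfrac12\sum_{k\in I_\gamma^+}(\zeta_k-\zeta_{k-1})^2,\qquad\zeta_k=z_{\gamma k}/\omega_{\gamma k},$$
with $\zeta=0$ just before $I_\gamma^+$. The Hessian of $q_\gamma$ is at most $4I$. Cauchy–Schwarz gives $\zeta_k^2\le4U_Jq_\gamma$, so
$$q_\gamma\ge\|z_\gamma\|^2/(404U_J^2)\ge\mu\|z_\gamma\|^2/2 .$$
Hence $F(z)=\tilde h(Yz)+\sum_\gamma q_\gamma$ is $\mu$-strongly convex and has a $12$-Lipschitz gradient.

Suppose that $\hat z_{\gamma k'}(k)=0$ whenever $k'\ge k$. Then $\hat y=Y\hat z$ satisfies (7). Put
$$z(k)=\hat z(k)+\sum_\gamma\Pi_\gamma(k)\omega_\gamma,$$
so that $Yz(k)=y(k)$. At $z(k)$, all $\zeta_{k'}$ with $k'\ge k$ equal $\Pi_\gamma(k)$, and this number is zero if $k\le\min I_\gamma^+$. Moreover, $\omega_{\gamma k'}$ is determined by time $k'$.

Combined with Step 1, this has two consequences. First, $F(z(k))$ and $\nabla F(z(k))$ are determined by $\hat z(0),\dots,\hat z(k)$. Second, the gradient vanishes on all coordinates $z_{\gamma k'}$ with $k'>k$.

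*Step 3: arbitrary protocols.* Take $n=\dim z+S$ and $x(0)=0$, and fix any protocol. We build a matrix $V$ with orthonormal columns indexed by the coordinates of $z$. At time $k$, choose the columns $(\gamma,k)$ orthogonal to all earlier columns and to $u(0),\dots,u(k-1)$. Put
$$\hat x(k)=\sum_{i<k}u(i),\qquad\hat z(k)=V^{\mathsf T}\hat x(k),\qquad x(k)=\hat x(k)+V\sum_\gamma\Pi_\gamma(k)\omega_\gamma,$$
$$f(x)=F(V^{\mathsf T}x)+\tfrac\mu2\|x-VV^{\mathsf T}x\|^2 .$$

The hypothesis on $\hat z$ in Step 2 holds. Thus $f(x(k))$ and $\nabla f(x(k))$ do not depend on any choice made after time $k$. They can be reported to the protocol, which then returns $u(k)$. At the end, a single function $f$ satisfying Assumption 2 is consistent with every report.

*Step 4: the actuator.* Let $\epsilon(k)=x(k+1)-x(k)-u(k)$ and $a=YV^{\mathsf T}u(k)$, so that $\|a\|\le\|u(k)\|$. For each $\beta$, at most two children $\gamma$ have a changing $\Pi_\gamma$, and each change is at most $|a_\beta|/(2W_{|\beta|})$. The vectors $\omega_\gamma$ are orthogonal. Hence
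$$\|\epsilon(k)\|^2\le\sum_{|\beta|\ge1}\frac{2\cdot101\,U_{|\beta|-1}}{4W_{|\beta|}^2}\,a_\beta^2\le\frac{5050}{M}\|a\|^2\le\delta^2\|u(k)\|^2 .$$
This bound does not depend on the number of levels. The admissible linear actuator
$$\phi(u,k)=u+\epsilon(k)\,u(k)^{\mathsf T}u/\|u(k)\|^2$$
therefore produces the trajectory $x(k)$. We take $\phi(u,k)=u$ if $u(k)=0$ or $k\ge S-1$.

*Step 5: the gap.* Lemma 3(a) gives $f(x(0))\le0$. By (12), $f(x(k))>-RH_J$ for all $k<S$.

Moving from $0$ to $-tV\sum_\rho\omega_\rho$, with the sum taken over roots, lowers $\tilde h$ by $t$. It raises the quadratic terms by at most $50\mu RU_Jt^2$. Optimizing over $t$ and using the choice of $R$,
$$\Delta(0)\ge\frac1{200\mu RU_J}\ge2RH_J .$$
Thus $\Delta(k)>\Delta(0)/2$ for every $k<S$, and
$$T(\kappa,\delta)\ge S\ge RM^J\ge\tfrac12\sqrt{\kappa/4800}\;(0.81\cdot1.14)^{-J/2}.$$

Finally, $4800<1.14M\le(76/\delta)^2$ gives $J\ge\frac{\log\kappa}{4\log(76/\delta)}-\frac32$. Since $-\log(0.81\cdot1.14)>8/101$, the theorem follows. ∎

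**Remark 1.** The actuator constructed above is linear, so it also satisfies the incremental vector sector inequality used in the convergence proof of [1]. It is not diagonal. We do not claim Theorem 1 for the smaller class of componentwise nonlinearities.

### 4.2 Convergence Analysis

We return to the notation of Section 3.

**Theorem 2.** Let $N=1$ and let Assumptions 1 and 2 hold. If $3200M^2\delta\le1$ and $(M/12)^J\ge12\sqrt\kappa$, then the protocol (6) gives $\Delta(S)\le0.95\,\Delta(0)$.

*Proof.* Fix an outcome of the marks. The index $S$ is always uncovered. Apply (1) to each pair of consecutive uncovered indices, with the gradient taken at the later one. Keep the squared term only when the two indices are adjacent. If $0$ is covered, compare the first uncovered index with $x^\star$.

For $k\ge\max(i,1)$, the first uncovered index $\ge i$ equals $k$ with probability $m_kP_k(i)$. Summing, taking expectations and using Lemma 1(b), we obtain
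$$\Delta(S)\le e^{-1/16}\Delta(0)+\bar g_0^{\mathsf T}(x(0)-x^\star)+\sum_{k=1}^S\Big[\bar g_k^{\mathsf T}\big(x(k)-x(k-1)\big)-\frac{m_k}{4\ell}\|g_k-g_{k-1}\|^2\Big]. \tag{13}$$

Lemma 1(a) gives $\kappa\tau_km_k\le1/144$. With $\theta_k=6\tau_km_k/\mu\le1/(24\ell)$, the protocol reads
$$u(k-1)=-\tau_k\xi_k/\mu+\theta_k(g_k-g_{k-1}).$$
Since $\|g_k-g_{k-1}\|\le2\ell\|u(k-1)\|$, we have $\|u(k-1)\|\le2\tau_k\|\xi_k\|/\mu$.

We bound the three parts of the displacement in (13).

- By Lemma 2, the terms $-\tau_k\xi_k/\mu$ contribute at most $-\|\bar g\|_\tau^2/\mu$.
- The actuator errors contribute at most $2\delta\|\bar g\|_\tau\|\xi\|_\tau/\mu\le\|\bar g\|_\tau^2/(4\mu)$.
- The remaining terms satisfy
$$\theta_k\bar g_k^{\mathsf T}(g_k-g_{k-1})-\frac{m_k}{4\ell}\|g_k-g_{k-1}\|^2\le\frac{\ell\theta_k^2}{m_k}\|\bar g_k\|^2\le\frac{\tau_k}{4\mu}\|\bar g_k\|^2 .$$

The sum in (13) is therefore at most $-\|\bar g\|_\tau^2/(2\mu)$. Lemma 1(d) and strong convexity now give
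$$\Delta(S)\le e^{-1/16}\Delta(0)+\frac{\mu}{512}\|x(0)-x^\star\|^2\le\Big(e^{-1/16}+\frac1{256}\Big)\Delta(0)\le0.95\,\Delta(0).\qquad∎$$

**Theorem 3.** There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$ and $0<\delta\le1/2$, the halving time of Problem 1 satisfies
$$c\,\kappa^{\frac12+\frac c{\log(1/\delta)}}\le T(\kappa,\delta)\le C\,\kappa^{\frac12+\frac C{\log(1/\delta)}} .$$
In particular, $T(\kappa,\delta_\kappa)=O(\sqrt\kappa)$ if and only if $\delta_\kappa\le\kappa^{-a}$ for some $a>0$ and all large $\kappa$.

*Proof.* The lower bound follows from Theorem 1, because $\log(76/\delta)\le8\log(1/\delta)$.

For $\delta\le10^{-15}$, choose
$$J=\Big\lceil\frac{4\log(12\sqrt\kappa)}{\log(1/\delta)}\Big\rceil,\qquad M=\big\lceil65(12\sqrt\kappa)^{1/J}\big\rceil\le66\,\delta^{-1/4}.$$
Theorem 2 applies, and $14$ periods halve the gap. Hence $T\le14M^J\le168\cdot66^J\sqrt\kappa$, which has the required form.

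For $10^{-15}<\delta\le1/2$, the law $u=-\nabla f/(5\ell)$ decreases $f$ by at least $\|\nabla f\|^2/(20\ell)$ per step. Thus $T=O(\kappa)$, which is covered by enlarging $C$.

By the two bounds, $T/\sqrt\kappa$ is bounded exactly when $\log\kappa/\log(1/\delta_\kappa)$ is bounded. ∎

**Corollary 1.** Let $N\ge2$, let Assumptions 1–3 hold, and let $\lambda_2$ and $\lambda_N$ be known. Put $\mathbf x^\star=\mathbf 1_N\otimes\operatorname{argmin}\sum_if_i$.

- (a) There is a protocol, identical for all agents, under which $x(k)\to\mathbf x^\star$ and $\|x(jT')-\mathbf x^\star\|=O((3/4)^j)$. Here, for an absolute constant $C'$,
$$T'\le C'(\kappa\chi)^{\frac12+\frac C{\log(1/\delta)}}\log(2\kappa\chi).$$
- (b) In the worst case over all dimensions, every deterministic protocol that is identical for all agents needs at least $T(\kappa,\delta)$ steps to halve the agents' optimality gaps.

*Proof.* (a) Let $\mathbf f(x)=\sum_if_i(x_i)$ and $\mathbf L=(\ell/\lambda_2)L\otimes I$. Starting with $\nu=0$, apply the single-agent protocol to
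$$\mathbf f(x)+\nu^{\mathsf T}x+\tfrac12x^{\mathsf T}\mathbf Lx .$$
This function has condition number at most $2\kappa\chi$. Its $i$-th gradient block is $\nabla f_i+\nu_i+(\ell/\lambda_2)r_i$. The gains are scalars, so the protocol is distributed.

By Theorem 3, $T'$ steps suffice to reduce the distance to its minimizer $\bar x$ by the factor $6\sqrt{\kappa\chi}$. At the resulting point $x^+$, set $\nu^+=\nu+\mathbf Lx^+$ and repeat.

On the range of $\mathbf L$, use the inner product $\langle a,b\rangle_*=a^{\mathsf T}\mathbf L^\dagger b$. Put $a=\nu+\nabla\mathbf f(\mathbf x^\star)$, $d=\bar x-\mathbf x^\star$ and
$$a'=a+\mathbf Ld=\nabla\mathbf f(\mathbf x^\star)-\nabla\mathbf f(\bar x).$$
Both $a$ and $a'$ lie in that range. By (1), strong convexity and $\|a'\|_*^2\le\|a'\|^2/\ell$,
$$\langle a',a-a'\rangle_*=-a'^{\mathsf T}d\ge\max\{\|a'\|_*^2,\ \mu\|d\|^2\}.$$
Hence $\|a'\|_*$ and $\sqrt\mu\|d\|$ are at most $\|a\|_*/2$.

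Let $E=\max\{\|a\|_*,\sqrt\mu\|x-\mathbf x^\star\|\}$. Then $\sqrt\mu\|x^+-\bar x\|\le E/(4\sqrt{\kappa\chi})$, and so $\|\mathbf L(x^+-\bar x)\|_*\le E/4$. Therefore $E^+\le3E/4$. Between updates the error is at most a constant times $E$, because the protocol is linear and the gradients are Lipschitz.

(b) Give all agents the same cost, actuator and initial state. Then every $r_i$ stays zero, and each agent faces Problem 1. ∎

## 5 Example: Quadratic Objectives

The classical gain-margin argument (see [15] for its use in optimization) shows that quadratic costs do not exhibit the obstruction of Theorem 1.

**Proposition 1.** Fix $\delta$ and $p$ with $\pi/(2\pi-2\arcsin\delta)<p<1$. If Problem 1 is restricted to quadratic $f$, then the halving time is $O(\kappa^p\log(2\kappa))$.

*Proof.* Write $p=\pi/(2\pi-2\theta)$ and choose $\delta'\in(\delta,\sin\theta)$. Let $a=\varepsilon\mu$ and $b=\ell/\varepsilon$. For a small $\varepsilon$ depending only on $\theta$ and $\delta'$, the domain
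$$D=\Big\{z\in\mathbb C\cup\{\infty\}:\Big|\arg\frac{z-a}{z-b}\Big|<\pi-\theta\Big\}$$
misses every disc $|z-\lambda|\le\delta'\lambda$ with $\lambda\in[\mu,\ell]$.

With $\zeta=((z-a)/(z-b))^p$, the map $z\mapsto(1-\zeta)/(1+\zeta)$ takes $D$ conformally onto the unit disc. Its inverse $\Psi$ has a simple pole at $0$ and vanishes at $r=(1-(a/b)^p)/(1+(a/b)^p)$.

Let hats denote generating series in the delay variable $q$, and use the causal law $\hat u=(1-q)\hat g/(q\Psi(rq))$. Take $x^\star=0$, and let $\epsilon$ be the actuator error. On the eigenspace of the Hessian with eigenvalue $\lambda$,
$$q\hat u=\frac{\lambda}{\Psi(rq)-\lambda}\big(x(0)+q\hat\epsilon\big).$$
The multiplier is analytic and bounded by $1/\delta'$ for $|q|<1/r$. The small-gain estimate in truncated $\ell^2$ norms with weights $r^{-k}$ gives $\|u(k)\|\le r^k\|x(0)\|/(\delta'-\delta)$.

The multiplier equals $-1$ at $q=1$, so $x(k)\to0$. Summing the remaining steps,
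$$\|x(k)\|\le\frac{2r^k\|x(0)\|}{(1-r)(\delta'-\delta)} .$$
Since $1-r\ge(\varepsilon^2/\kappa)^p$, the claim follows. ∎

For example, at $\delta=10^{-6}$ the exponent exceeds $1/2$ by less than $1.6\times10^{-7}$ for quadratic costs. For general costs, Theorem 1 gives an excess of more than $5\times10^{-4}$.

## 6 Concluding Remarks

For a sampled integrator without state measurement, a vector sector of relative width $\delta\le1/2$ raises the optimal deterministic, dimension-free exponent from $1/2$ by $\Theta(1/\log(1/\delta))$. Full acceleration therefore requires a number of bits of actuator precision proportional to $\log\kappa$, and that many suffice.

The constants in the two bounds are far apart, and the protocol (6) is a proof of attainability rather than a tuned design. We have not determined the exact exponent for a given $\delta$. Nor have we settled whether Theorem 1 extends to componentwise actuators, randomized protocols, or relative errors in the gradient.
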